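\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Var{\mathrm{Var}}
\def\sd{\mathrm{sd}}
\def\T{\mathcal{T}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}

\title{A Short Analysis of Offline Reinforcement Learning\\ with Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Qiao and Wang showed that pessimistic value iteration can be made differentially private without changing the leading term of its instance-dependent sub-optimality bound. We give short, self-contained proofs of their main theorem, for linear MDPs, and of its tabular companion. The algorithms are unchanged, and the only concentration tools are the scalar Bernstein inequality and the Gaussian tail bound. In the linear case, the learned value function lies within $\wt O(1/K)$ of a fixed family with $3d$ parameters, although its penalty contains a $d\times d$ matrix. One union bound therefore justifies the $\sqrt d$ penalty. The proof also removes a hypothesis, lowers the required sample size, and accounts for the dependence between time steps.
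\end{abstract}

\section{Introduction}

In offline reinforcement learning (RL), a policy is computed from trajectories that were recorded in advance. When each trajectory belongs to one person, such as a patient, the policy should reveal little about any one of them. \citet{qw} designed two differentially private algorithms for this task: DP-APVI for tabular MDPs and DP-VAPVI for linear MDPs. Their bounds have the same leading terms as those of the non-private algorithms of \citet{yw} and \citet{ydww}.

The hard part of the analysis is present even without privacy. At step $h$, the algorithm evaluates an estimate $\wt V_{h+1}$ at the observed next states, and $\wt V_{h+1}$ was itself fitted on those states. The usual remedy is a union bound over the possible estimates. In a linear MDP these have about $d^2$ parameters, because the penalty contains a Gram matrix. The union bound then requires a penalty of order $d$, whereas the theorem uses $\sqrt d$. We show that the direct union bound does give $\sqrt d$, once the parameters are counted at the right precision.

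\noindent\textbf{Our contributions.}
\begin{itemize}
\item We prove the main theorem of \citet[Theorem~4.1]{qw} from one regression lemma, applied three times per step (Theorem~\ref{thm:lin}). Their condition $\xi<\sqrt d$ on standardized Bellman residuals is not needed. It is enough to have $\wt O(H^4(d+H/\rho)/\kappa^2)$ trajectories, where the original requires at least $H^{12}d^3/\kappa^5$.
\item We prove their tabular theorem \citep[Theorem~3.4]{qw} with its stated constants and for every privacy budget (Theorem~\ref{thm:tab}). The original proof also uses $SE_\rho\ge1$.
\end{itemize}

\noindent\textbf{Related work.}
The covering argument for linear MDPs is due to \citet{jywj}, the reduction from sub-optimality to penalties to \citet{jyw}, and variance-weighted regression in RL to \citet{zgs}. The original analysis of DP-VAPVI has fifteen lemmas and imports its central concentration bound from \citet{ydww}. \citet{xiong} pointed out that the proof of that bound omits the dependence between time steps.

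The work of \citet{xiong} is the closest to ours. They obtain the $\sqrt d$ penalty for a different, non-private algorithm, which gets independent weights from a preliminary run of value iteration. Their proof splits the estimate into $V^\star_{h+1}$ and a remainder. It applies a self-normalized Bernstein inequality to the first part and a $d^2$-dimensional cover to the second, and shows inductively that the remainder is small. \citet{di} extend this scheme to nonlinear classes. Our linear proof has no preliminary run, no such splitting, no cover of matrices and no martingale inequality.

In the tabular case, \citet[Lemma~C.6]{qw} treat $\wt V_{h+1}$ and the empirical kernel at step $h$ as conditionally independent, although both depend on the states at step $h+1$. \citet{li} remove this dependence by adding a subsampling stage to the algorithm. We keep the algorithm and compare with a fixed value function, as in \citet{azar}. That function is the optimal value of the absorbing MDP of \citet{yw}.

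\noindent\textbf{A remark on technical novelty.}
The weighted Gram matrix in DP-VAPVI is close to its population version, which is determined by the $2d$ parameters of the variance estimate. The relative error and the penalty are both of order $K^{-1/2}$. Exchanging the two matrices therefore moves the value function by only order $1/K$, and Cauchy--Schwarz absorbs an error this small. Comparisons of empirical and population elliptical norms are standard \citep{min,uzs}, and \citet{sherman} keep a function class small by freezing the bonus inside an online algorithm. We have not seen the comparison used to reduce the parameter count of an unmodified algorithm from $d^2$ to $3d$.

For tabular MDPs, we control the dependent term by conditioning on the \emph{future} of each trajectory. Time reversal of a Markov chain is classical; see \citet{hao} for a different use in off-policy evaluation.

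\section{Problem Setup}

\textbf{Markov Decision Process.}
We consider an MDP with states $\mathcal S$, actions $\mathcal A$, horizon $H$, kernels $P_h$, mean rewards $r_h$ and a fixed initial distribution. Observed rewards lie in $[0,1]$. We write $z=(s,a)$ and $\T_hV=r_h+P_hV$. A Markov policy $\pi$ has value functions $V_h^\pi,Q_h^\pi$, expected return $v^\pi$, and distribution $d_h^\pi$ at step $h$. A star marks optimal quantities. Let $H_h=H-h+1$, let $[x]_B$ be $x$ clipped to $[0,B]$, and let $\|x\|_M=\sqrt{x^\top Mx}$. Distances between functions are in the supremum norm.

\textbf{Linear MDP.}
There is a known map $\phi:\mathcal S\times\mathcal A\to\R^d$ with $\|\phi\|\le1$ such that $r_h(z)$ and $P_h(\cdot|z)$ are linear in $\phi(z)$. We use only the consequence that $P_hV$ and $\T_hV$ are linear in $\phi$ for every bounded $V$.

\textbf{Offline setting and the goal.}
The data are independent trajectories of a Markov behavior policy $\mu$. We seek a policy $\wh\pi$ for which $v^\star-v^{\wh\pi}$ is small.

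\subsection{Assumptions in offline RL}

\begin{assumption}[Tabular setting]\label{as:tab}
There are $S$ states and $A$ actions, and $r$ is known. For some optimal policy $\pi^\star$, each $d_h^{\pi^\star}$ is supported on the set of covered pairs $\mathcal C_h=\{z:d_h^\mu(z)>0\}$. We put $\bar d_m=\min_h\min_{z\in\mathcal C_h}d_h^\mu(z)$.
\end{assumption}

\begin{assumption}[Linear setting]\label{as:lin}
The MDP is linear and $\kappa:=\min_h\lambda_{\min}(\E_{d_h^\mu}[\phi\phi^\top])>0$. Note that $\kappa\le1$.
\end{assumption}

\subsection{Differential Privacy in offline RL}

Two datasets are neighbors if one is obtained from the other by replacing a trajectory. An algorithm is $\rho$-zCDP if, on any two neighbors and for every $q>1$, the R\'enyi divergence of order $q$ between its output laws is at most $\rho q$ \citep{bs}. This must hold for arbitrary data with rewards in $[0,1]$.

\section{Results under tabular MDP: DP-APVI}

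\textbf{Private Model-based Components.}
We recall the construction of \citet{qw}. Put
\[
\iota=\log(HSA/\delta),\qquad E_\rho=4\sqrt{H\log(4HS^2A/\delta)/\rho}.
\]
At step $h$, let $n_z$ and $n_{z,s'}$ count the visits to $z$ and the transitions from $z$ to $s'$ among $n$ trajectories. Adding independent $\mathcal N(0,2H/\rho)$ noise to each count and taking positive parts gives $n'_z$ and $n'_{z,s'}$. With a fixed rule for ties, let
\begin{equation}\label{eq:lp}
(\wt n_{z,s'})_{s'}\in\arg\min\Big\{\max_{s'}|x_{s'}-n'_{z,s'}|\ :\ x\ge0,\ \big|\textstyle\sum_{s'}x_{s'}-n'_z\big|\le E_\rho/2\Big\},
\end{equation}
and let $\wt n_z=\sum_{s'}\wt n_{z,s'}$. The kernel $\wt P_h(s'|z)$ is $\wt n_{z,s'}/\wt n_z$ if $\wt n_z>E_\rho$, and is uniform otherwise.

\begin{algorithm}[H]
\caption{DP-APVI \citep{qw}}\label{alg:tab}
\begin{algorithmic}[1]
\STATE Fix $C>1$ and set $\wt V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
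\STATE $\Gamma_h(z)=\sqrt{\dfrac{2\iota\,\Var_{\wt P_h(\cdot|z)}(\wt V_{h+1})}{\wt n_z-E_\rho}}+\dfrac{16SHE_\rho\iota}{\wt n_z}$ if $\wt n_z>E_\rho$, and $\Gamma_h(z)=CH$ otherwise.
\STATE $\wh Q_h=[r_h+\wt P_h\wt V_{h+1}-\Gamma_h]_{H_h}$ and $\wt V_h=\max_a\wh Q_h(\cdot,a)$.
\ENDFOR
\STATE Output the policy $\wh\pi$ that is greedy for $\wh Q$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:tab}
Algorithm~\ref{alg:tab} is $\rho$-zCDP. There is an absolute constant $c_0$ with the following property. If Assumption~\ref{as:tab} holds, $0<\delta<1$ and $n\bar d_m>c_0\max\{H^2,E_\rho\}\iota$, then with probability at least $1-\delta$,
\[
0\le v^\star-v^{\wh\pi}\le4\sqrt2\sum_{h=1}^H\sum_{z\in\mathcal C_h}d_h^{\pi^\star}(z)\sqrt{\frac{\iota\,\Var_{P_h(\cdot|z)}(V^\star_{h+1})}{n\,d_h^\mu(z)}}+O\Big(\frac{(H^3+SH^2E_\rho)\iota}{n\bar d_m}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:tab}.

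\section{Results under linear MDP: DP-VAPVI}

\textbf{Private Model-based Components.}
DP-VAPVI uses two independent datasets $\mathcal D$ and $\mathcal D'$, each with $K$ trajectories. At step $h$, the sums $\sum_{\mathcal D}$ and $\sum_{\mathcal D'}$ run over their step-$h$ transitions $(z,r,s')$, with $\phi=\phi(z)$. Let $\rho_0=\rho/(5H)$. Each step draws fresh independent noise
\[
y_1\sim\mathcal N\Big(0,\frac{2H^4}{\rho_0}I\Big),\qquad y_2,y_3\sim\mathcal N\Big(0,\frac{2H^2}{\rho_0}I\Big),\qquad
N_i=\Big(\lambda+\frac E2\Big)I+\frac{Z_i+Z_i^\top}{\sqrt2}\quad(i=1,2),
\]
where $Z_i$ has i.i.d.\ $\mathcal N(0,1/(4\rho_0))$ entries. For $\beta,\theta\in\R^d$, define the weight function
\begin{equation}\label{eq:weight}
\omega_h^{\beta,\theta}=\frac1{\max\big\{1,\ [\phi^\top\beta]_{H_h^2}-([\phi^\top\theta]_{H_h})^2\big\}}\in[H^{-2},1].
\end{equation}

\begin{algorithm}[H]
\caption{DP-VAPVI \citep{qw}, with parameters $C,D,E,\lambda$}\label{alg:lin}
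\begin{algorithmic}[1]
\STATE Set $\wt V_{H+1}=0$.
\FOR{$h=H,\dots,1$}
\STATE $\wt\Sigma_h=\sum_{\mathcal D'}\phi\phi^\top+N_1$.
\STATE $\wt\beta_h=\wt\Sigma_h^{-1}\big(\sum_{\mathcal D'}\phi\,\wt V_{h+1}(s')^2+y_1\big)$ and $\wt\theta_h=\wt\Sigma_h^{-1}\big(\sum_{\mathcal D'}\phi\,\wt V_{h+1}(s')+y_2\big)$.
\STATE $\wt\omega_h=\omega_h^{\wt\beta_h,\wt\theta_h}$ and $\wt\Lambda_h=\sum_{\mathcal D}\wt\omega_h\phi\phi^\top+N_2$.
\STATE $\wt w_h=\wt\Lambda_h^{-1}\big(\sum_{\mathcal D}\wt\omega_h\phi\,(r+\wt V_{h+1}(s'))+y_3\big)$.
\STATE $\wh Q_h=\big[\phi^\top\wt w_h-C\sqrt d\,\|\phi\|_{\wt\Lambda_h^{-1}}-D/K\big]_{H_h}$ and $\wt V_h=\max_a\wh Q_h(\cdot,a)$.
\ENDFOR
\STATE Output the policy $\wh\pi$ that is greedy for $\wh Q$.
\end{algorithmic}
\end{algorithm}

So that the output is always defined, we return a fixed policy if some $\wt\Sigma_h$ or $\wt\Lambda_h$ is not positive definite.

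\textbf{Main theorem.}
At step $h$, let $\sigma_V^2(z)=\max\{1,\Var_{P_h(\cdot|z)}(V)\}$ and
\[
\Lambda_h=\sum_{\mathcal D}\sigma_{\wt V_{h+1}}^{-2}\phi\phi^\top+\lambda I,\qquad
\Lambda_h^\star=\sum_{\mathcal D}\sigma_{V^\star_{h+1}}^{-2}\phi\phi^\top+\lambda I.
\]

\begin{theorem}\label{thm:lin}
Algorithm~\ref{alg:lin} is $\rho$-zCDP. There is an absolute constant $c_0$ with the following property. Suppose that Assumption~\ref{as:lin} holds, $0<\delta<1$, $0<\lambda\le1$, $E\ge\sqrt{d/\rho_0}$, $0\le D\le K/H$, and
\begin{equation}\label{eq:cond}
C\ge c_0\sqrt{\log(2K/\delta)},\qquad K\ge\frac{H^4}{\kappa^2}\max\Big\{c_0^2C^2d,\ \frac{E^2}d\Big\}.
\end{equation}
Then with probability at least $1-\delta$, simultaneously for all policies $\pi$,
\[
v^\pi-v^{\wh\pi}\le5C\sqrt d\sum_{h=1}^H\E_\pi\|\phi(z_h)\|_{\Lambda_h^{-1}}+\frac{DH}K
\le15C\sqrt d\sum_{h=1}^H\E_\pi\|\phi(z_h)\|_{(\Lambda_h^\star)^{-1}}+\frac{DH}K.
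\]
\end{theorem}

The proof is in Appendix~\ref{app:lin}, which can be read without Appendix~\ref{app:tab}.

\textbf{Comparison to the original statement.}
Theorem~\ref{thm:lin} contains both bounds of \citet[Theorem~4.1]{qw}. They take $\lambda<\kappa$, a shift $E\ge\sqrt{d/\rho_0}$ of size $\wt O(\sqrt{Hd/\rho})$, and
\[
D=\wt O\big(H^2L/\kappa+H^4E\sqrt d/\kappa^{3/2}+H^3\sqrt d\big),\qquad L=\wt O\big(\sqrt{H^3d/\rho}\big),
\]
where $\wt O$ hides constants and logarithms. Their hypotheses include
\[
K\ge\max\{H^2L^2/(d\kappa),\ H^6E^2/\kappa^2\}\qquad\text{and}\qquad K\ge\mathrm{polylog}\cdot H^{12}d^3/\kappa^5.
\]
The first gives $DH=\wt O(H^2\sqrt{Kd/\kappa}+H^4\sqrt d)$, which is at most $K$ by the second. Together they imply \eqref{eq:cond} with $C=c_0\sqrt{\log(2K/\delta)}$. Their pseudocode calls $C$ a universal constant, but their analysis (Lemmas~D.3 and~D.13) also needs it to absorb logarithms. Section~\ref{sec:tight} shows that this reading is necessary.

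\textbf{Comparison to non-private results.}
Theorem~\ref{thm:lin} allows $D=0$, in which case privacy enters only through the required sample size. The part of that requirement which does not involve $\rho$ is $\wt O(dH^4/\kappa^2)$. \citet{xiong} need $\wt O(d^2H^6/\kappa)$ for their algorithm, and neither condition implies the other.

\section{Tightness of the condition on $C$}\label{sec:tight}

The multiplier $C$ cannot be an absolute constant. Take $H=1$, $d=2$, one state, and two actions with features $e_1,e_2$. The behavior policy plays the second with probability $\kappa$. The first action pays $1/2$, and the second pays a Bernoulli reward with mean $1/2-(\kappa K)^{-1/2}$. Fix $C,\rho,\delta$, put $K=\lceil\kappa^{-6}\rceil$, and let $\kappa\to0$. The hypotheses of the original theorem eventually hold.

All weights equal $1$, and regularization and noise change the reward estimates by $O_{\P}(1/(\kappa K))$. After multiplication by $\sqrt{\kappa K}$, the second estimate minus the first converges in law to $\mathcal N(-1,1/4)$, and the difference of the penalties tends to $\sqrt2C$. So the worse action is chosen with probability tending to some $p(C)>0$. The loss is then of order $\kappa^{5/2}$, while the bound is $\wt O(\kappa^3)$. Hence the bound fails for $\delta<p(C)$.

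\section{Conclusion and future works}

Under feature coverage, an elliptical penalty adds only the parameters of its weights to a union bound. This reduces the analysis of DP-VAPVI to one statement about ridge regression. The argument relies on $\kappa>0$, and we do not know whether it extends to data that cover only an optimal policy.

\appendix

\section{Notation List}

The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants that do not depend on $c_0$. We choose $c_0$ last, and sufficiently large. The standard tools we use are stated in Appendix~\ref{app:tools}.

\subsection{Notations for tabular MDP}
\[
m=n\bar d_m,\qquad\epsilon=\sqrt{\iota/m},\qquad\alpha=SE_\rho\iota/m,\qquad R=H^2\epsilon^2+H\alpha,\qquad\sd=\sqrt{\Var}.
\]
The remainder in Theorem~\ref{thm:tab} is $O(HR)$.

\subsection{Notations for linear MDP}
\[
\gamma=\kappa/H^2,\qquad t=d\log(2K/\delta),\qquad b=C\sqrt d.
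\]
The hypotheses of Theorem~\ref{thm:lin} give
\begin{equation}\label{eq:scale}
\gamma\sqrt K\ge c_0b\ge c_0^2\sqrt t,\qquad\rho_0^{-1/2}\le E/\sqrt d\le\gamma\sqrt K,\qquad H\le\gamma^{-1/2}.
\end{equation}
In particular $K\ge c_0^4H^4t$ and $t\ge d$.

\section{Proof of Theorem~\ref{thm:tab}}\label{app:tab}

\subsection{Proof sketch}
We compare $\wt V$ with a fixed function $V^\dagger$. Up to $O(R)$, the penalty equals the Bernstein width of $V^\dagger$, and the estimation error equals that of $V^\dagger$. The only dependent term is $(\wh P-P)(\wt V-V^\dagger)$, which we bound by reversing time.

\subsection{Proof of the privacy guarantee}
Replacing a trajectory changes at most $4H$ counts, each by one. By Lemma~\ref{lem:dp}, releasing the noisy counts costs $4H/(2\cdot2H/\rho)=\rho$. The rest is post-processing.

\subsection{Proof of the sub-optimality bound}
We may assume $A\ge2$, so that $e^\iota\ge2H$. Then $H\epsilon$ and $E_\rho/m$ are as small as we wish when $c_0$ is large. Put $\delta'=\delta/(8H)$. One tail of Bernstein's inequality at level $4\iota$, applied to all $(h,z)$, fails with probability at most $HSAe^{-4\iota}\le\delta'$. For a fixed $(h,z)$, we write $P$, $\wh P$ and $\wt P$ for the true, empirical and private laws of the next state.

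\subsubsection{Utility analysis}
Outside an event of probability $2\delta'$, Bernstein's inequality gives
\begin{equation}\label{eq:counts}
n_z=(1+O(\epsilon))\,n\,d_h^\mu(z)\qquad\text{for all }h,z.
\end{equation}
Each of the at most $2HS^2A$ noises exceeds $E_\rho$ in absolute value with probability at most $2(\delta/(4HS^2A))^4$. Outside an event of probability $\delta'$, none does. The point $x=n'_z\wh P$ is feasible in \eqref{eq:lp}, where $\wh P$ is any distribution if $n_z=0$, and its objective value is then at most $2E_\rho$. Hence
\[
|\wt n_{z,s'}-n_{z,s'}|\le3E_\rho,\qquad|\wt n_z-n_z|\le\tfrac32E_\rho.
\]
If $z\notin\mathcal C_h$, then $\wt n_z\le\frac32E_\rho$. Either branch of the penalty is at least $H$, so $\wh Q_h(z)=0$. If $z\in\mathcal C_h$, then
\begin{equation}\label{eq:kernel}
\wt n_z-E_\rho=(1+O(E_\rho/m))\,n_z\ge m/2,\qquad\|\wt P-\wh P\|_1\le(3S+\tfrac32)E_\rho/\wt n_z\lesssim\alpha.
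\end{equation}

\subsubsection{Comparison with a fixed value function}
Define $V_{H+1}^\dagger=0$, $Q_h^\dagger=\mathbf 1_{\mathcal C_h}\T_hV_{h+1}^\dagger$ and $V_h^\dagger=\max_aQ_h^\dagger(\cdot,a)$. Backward induction and Assumption~\ref{as:tab} give $0\le V_h^\dagger\le V_h^\star$, with equality $V_h^\dagger=V_h^\star$ at every state that $\pi^\star$ reaches at step $h$.

For $z\in\mathcal C_h$, let $\sigma=\sd_P(V_{h+1}^\dagger)$ and $g_h(z)=\sigma\sqrt{2\iota/n_z}$. Given the step-$h$ pairs of all trajectories, the $n_z$ successors of $z$ are i.i.d.\ with law $P$. Bernstein's inequality, at level $\iota$ for the upper tail and $4\iota$ for the lower tail, gives
\begin{equation}\label{eq:mean}
-2g_h(z)-O(H\epsilon^2)\le(\wh P-P)V_{h+1}^\dagger\le g_h(z)+O(H\epsilon^2).
\end{equation}
This is trivial for $h=H$, so it fails with probability at most $(1-1/H)\delta+\delta'$.

Apply both tails at level $4\iota$ also to $(V_{h+1}^\dagger-PV_{h+1}^\dagger)^2$, whose mean is $\sigma^2$ and whose variance is at most $H^2\sigma^2$. This costs $2\delta'$. With \eqref{eq:kernel} and \eqref{eq:mean}, it gives $|\Var_{\wt P}(V_{h+1}^\dagger)-\sigma^2|\lesssim H\epsilon\sigma+H^2(\epsilon^2+\alpha)$. For nonnegative numbers, $|x^2-\sigma^2|\le p\sigma+q^2$ implies $|x-\sigma|\le p+q$. Thus
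\begin{equation}\label{eq:sd}
|\sd_{\wt P}(V_{h+1}^\dagger)-\sigma|\lesssim H(\epsilon+\sqrt\alpha).
\end{equation}

Let $\Delta_h=\wt V_h-V_h^\dagger$. Off $\mathcal C_h$ we have $\wh Q_h=Q_h^\dagger=0$. On $\mathcal C_h$,
\[
|\wh Q_h-Q_h^\dagger|\le|\wt P\Delta_{h+1}|+|(\wt P-P)V_{h+1}^\dagger|+\Gamma_h\le\|\Delta_{h+1}\|_\infty+O(H\epsilon+H\alpha).
\]
Summing over the steps and using $H\epsilon\le1$, we get
\begin{equation}\label{eq:crude}
\epsilon\|\Delta_h\|_\infty\lesssim\epsilon H^2(\epsilon+\alpha)\le R.
\end{equation}

\subsubsection{Reversing time}

\begin{lemma}\label{lem:rev}
Outside an event of probability $2\delta'$, the bounds \eqref{eq:counts} imply $|(\wh P-P)\Delta_{h+1}|\lesssim\epsilon\|\Delta_{h+1}\|_\infty$ for all $h$ and $z\in\mathcal C_h$.
\end{lemma}

\begin{proof}
Since $\Delta_{H+1}=0$, let $h<H$. Condition on the noise and on all trajectories from the state $s_{h+1}^\tau$ onward. This fixes the function $F=\Delta_{h+1}-P\Delta_{h+1}$, and
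\[
n_z(\wh P-P)\Delta_{h+1}=\sum_{\tau=1}^n\mathbf 1\{z_h^\tau=z\}\,F(s_{h+1}^\tau).
\]
By the Markov property and Bayes' rule, the indicators are conditionally independent, with means $d_h^\mu(z)P(s_{h+1}^\tau)/d_{h+1}^\mu(s_{h+1}^\tau)$. For $s'$ in the support of $P$, let $q(s')$ be the number of visits to $s'$ at step $h+1$, divided by its expectation $nd_{h+1}^\mu(s')$. With $\bar n=nd_h^\mu(z)$, the sum has conditional mean $\bar nP(qF)$ and conditional variance at most $\bar nP(qF^2)$. Apply both tails of Bernstein's inequality conditionally, at level $4\iota$.

Summing \eqref{eq:counts} over actions gives $q=1+O(\epsilon)$. Since $PF=0$, the mean is $O(\bar n\epsilon\|F\|_\infty)$. The deviation is $O((\sqrt{\bar n\iota}+\iota)\|F\|_\infty)$, which obeys the same bound because $\bar n\ge m$. Divide by $n_z\ge\bar n/2$.
\end{proof}

\subsection{Put everything together}
The failure probabilities add up to $(1-1/H)\delta+8\delta'=\delta$. On $\mathcal C_h$, the bounds \eqref{eq:kernel}, \eqref{eq:sd}, \eqref{eq:crude} and Lemma~\ref{lem:rev} give
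\begin{align*}
|\Gamma_h-g_h|&\lesssim\epsilon\big(H\epsilon+H\sqrt\alpha+\|\Delta_{h+1}\|_\infty\big)+H\alpha\lesssim R,\\
|(\wt P-P)\wt V_{h+1}-(\wh P-P)V_{h+1}^\dagger|&\lesssim H\alpha+\epsilon\|\Delta_{h+1}\|_\infty\lesssim R.
\end{align*}
By \eqref{eq:mean}, the quantity $\Gamma_h-(\wt P-P)\wt V_{h+1}$ lies in $[-O(R),\,3g_h+O(R)]$. So does $\zeta_h=\T_h\wt V_{h+1}-\wh Q_h$, because clipping moves an estimate toward $\T_h\wt V_{h+1}\in[0,H_h]$ without passing it. Off $\mathcal C_h$ we have $\zeta_h\ge0$, and $\pi^\star$ never goes there. Lemma~\ref{lem:value} now gives
\[
v^\star-v^{\wh\pi}\le3\sum_{h=1}^H\E_{\pi^\star}g_h(z_h)+O(HR).
\]
On the pairs that $\pi^\star$ visits, $\sigma=\sd_P(V_{h+1}^\star)$. Also $n_z\ge\frac9{16}nd_h^\mu(z)$ by \eqref{eq:counts}. The leading constant is therefore $3\sqrt2\cdot\frac43=4\sqrt2$. \qed

\section{Proof of Theorem~\ref{thm:lin}}\label{app:lin}

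\subsection{Proof sketch}
Before seeing the data, we fix a set $\mathcal V_h$ of $e^{O(t)}$ value functions whose penalties use population matrices. A union bound shows that noisy regression has error $O(\sqrt t)$ whenever $\wt V_{h+1}$ is near $\mathcal V_{h+1}$. This justifies the penalty at step $h$. The same lemma shows that $\wt\Lambda_h$ is near its population version, which puts $\wt V_h$ near $\mathcal V_h$.

\subsection{Proof of the privacy guarantee}
Each step releases three noisy sums over $\mathcal D'$ and then two over $\mathcal D$. Given the earlier releases, the functions $\wt V_{h+1}$ and $\wt\omega_h$ in a sum are fixed. The three vector sums have sensitivities at most $2H^2$, $2H$ and $2H$, so each costs at most $\rho_0$ by Lemma~\ref{lem:dp}.

On symmetric matrices with the Frobenius norm, $(Z_i+Z_i^\top)/\sqrt2$ is an isotropic Gaussian with variance $1/(2\rho_0)$. For $\|x\|,\|y\|\le1$ we have $\|xx^\top-yy^\top\|_F^2\le2$. Hence each matrix sum costs at most $2\rho_0$.

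The replaced trajectory belongs to only one dataset, and the sums over the other cost nothing, as in parallel composition \citep{mcs}. The total is at most $4H\rho_0\le\rho$.

\subsection{Proof of the sub-optimality bound}

\subsubsection{Utility analysis and some preparation}
Let $\mathcal U$ be the net of Lemma~\ref{lem:net}. We have $H|\mathcal U|\le e^{O(t)}$ and $e^{-t}\le\delta/2$. A union bound over $e^{O(t)}$ tail bounds, each at a suitable level $O(t)$, therefore fails with probability at most $\delta/2$.

Apply this to the Gaussian variables $u^\top y_j$ and $u^\top Z_iu$ for $u\in\mathcal U$. By \eqref{eq:scale}, with probability at least $1-\delta/2$, at every step
\begin{equation}\label{eq:noise}
\max\{\|y_1\|/H^2,\ \|y_2\|/H,\ \|y_3\|\}\le c_1\sqrt{\gamma Kt},\qquad\max\{\lambda,\|N_1\|,\|N_2\|\}\le c_1\gamma\sqrt{Kt},
\end{equation}
where $c_1$ is an absolute constant.

Let $\mathbb G=K^{-2}\mathbb Z^d\cap[-K,K]^d$. This grid has at most $e^{3t}$ points, and every vector of norm at most $K$ is within $\sqrt d/K^2$ of it. Define
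\begin{align*}
\Omega_h&=\{\omega_h^{\beta,\theta}:\beta,\theta\in\mathbb G\},\qquad G_h(\omega)=K\,\E_{d_h^\mu}[\omega\phi\phi^\top],\\
\mathcal V_h&=\Big\{s\mapsto\max_a\big[\phi(s,a)^\top w-b\|\phi(s,a)\|_{G_h(\omega)^{-1}}-D/K\big]_{H_h}\ :\ w\in\mathbb G,\ \omega\in\Omega_h\Big\},
\end{align*}
and $\mathcal V_{H+1}=\{0\}$. Note that $1\in\Omega_h$ and that $G_h(\omega)\succeq\gamma KI$ for $\omega\in\Omega_h$.

A \emph{target} is a function $f(r,s')$ with values in $[0,H]$. Let $\mathcal F_h$ consist of the targets $r+V(s')$, $V(s')/H$ and $V(s')^2/H^2$ for $V\in\mathcal V_{h+1}$. The sets $\Omega_h$ and $\mathcal F_h$ are deterministic and have size $e^{O(t)}$.

\subsubsection{One regression lemma}
In the next lemma, $\omega,N,f,y$ may depend on the data in any way. Sums, conditional means and conditional variances refer to step $h$.

\begin{lemma}\label{lem:reg}
With probability at least $1-\delta/2$, the following holds for every $h$ and both datasets. Let $\omega:\mathcal S\times\mathcal A\to[0,1]$ be within $1/K$ of some $\omega^\circ\in\Omega_h$, and let $N$ be symmetric with $\|N\|\le c_1\gamma\sqrt{Kt}$. Put $G=G_h(\omega^\circ)$ and $M=\sum\omega\phi\phi^\top+N$.
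\begin{enumerate}
\item[(a)] We have $(1-\varepsilon)G\preceq M\preceq(1+\varepsilon)G$, where $\varepsilon\lesssim\sqrt{t/(\gamma K)}$ and $\varepsilon\le1/2$.
\item[(b)] Let $f$ be a target within $\sqrt{t/K}$ of some $f^\circ\in\mathcal F_h$. Suppose that $\E[f|z]=\phi(z)^\top w$ and $\omega(z)\Var(f|z)\le5$ for all $z$, and let $\|y\|\le c_1\sqrt{\gamma Kt}$. Then $\wh w=M^{-1}(\sum\omega\phi f+y)$ satisfies
\[
\|\wh w-w\|_M\lesssim\sqrt t\qquad\text{and}\qquad\|\wh w\|\le2/\sqrt\gamma.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
\textbf{Step 1: the grid.} Fix $\omega^\circ\in\Omega_h$, $f^\circ\in\mathcal F_h$ and $u\in\mathcal U$. Put $x=u^\top G^{-1/2}\phi$ and $\eta^\circ=f^\circ-\E[f^\circ|z]$. Then $x^2\le1/(\gamma K)$ and $K\E[\omega^\circ x^2]=1$. Bernstein's inequality over the $K$ independent trajectories, at level $O(t)$, gives
\begin{equation}\label{eq:two}
\Big|\sum\omega^\circ x^2-1\Big|\lesssim\sqrt{\frac t{\gamma K}},\qquad\Big|\sum\omega^\circ x\eta^\circ\Big|\lesssim\sqrt t,
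\end{equation}
where the second bound is asserted only if $\omega^\circ\Var(f^\circ|z)\le11$ for all $z$. Indeed, in the first sum each term and the total variance are at most $1/(\gamma K)$. The second sum is centered and has total variance at most $11$, and its terms are bounded by $H/\sqrt{\gamma K}\le1/\sqrt t$. By a union bound, \eqref{eq:two} holds for all choices with probability at least $1-\delta/2$. The rest of the proof is deterministic.

\textbf{Step 2: the matrix.} Replacing $\omega^\circ$ by $\omega$ changes the two sums in \eqref{eq:two} by at most $1/(\gamma K)$ and $1/\sqrt t$ respectively, so both bounds persist. Also $\|G^{-1/2}NG^{-1/2}\|\le c_1\sqrt{t/K}$. Lemma~\ref{lem:net} gives (a), and $\varepsilon\le1/2$ follows from \eqref{eq:scale}.

\textbf{Step 3: the estimate.} Under the hypotheses of (b),
\[
\omega^\circ\Var(f^\circ|z)\le2\omega\Var(f|z)+2t/K+H^2/K\le11,
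\]
so the second bound applies. Replacing $\eta^\circ$ by $\eta=f-\phi^\top w$ changes its sum by at most
\[
2\sqrt{t/K}\sum\omega|x|\le2\sqrt t\,\Big(\sum\omega x^2\Big)^{1/2}\lesssim\sqrt t.
\]
Hence $\|\sum\omega\phi\eta\|_{G^{-1}}\lesssim\sqrt t$ by Lemma~\ref{lem:net}. Now
\[
M(\wh w-w)=\sum\omega\phi\eta+y-Nw.
\]
Since $\kappa\|w\|^2\le\E(\phi^\top w)^2\le H^2$, we have $\|w\|\le1/\sqrt\gamma$, and so $\|y-Nw\|_{G^{-1}}\le2c_1\sqrt t$. As $M^{-1}\preceq2G^{-1}$, it follows that $\|\wh w-w\|_M\lesssim\sqrt t$. Finally, $\|\wh w-w\|\lesssim\sqrt{t/(\gamma K)}$, so $\|\wh w\|\le\|w\|+1\le2/\sqrt\gamma$.
\end{proof}

\subsubsection{Validity of the pessimism}

\begin{lemma}\label{lem:pess}
On the events of \eqref{eq:noise} and Lemma~\ref{lem:reg}, for every $h\le H$ the function $\wt V_h$ is within $\sqrt{t/K}$ of $\mathcal V_h$, and
\begin{equation}\label{eq:pess}
|\phi^\top\wt w_h-\T_h\wt V_{h+1}|\le b\|\phi\|_{\wt\Lambda_h^{-1}}\le\frac1{2H},\qquad\Lambda_h\preceq\tfrac92\wt\Lambda_h.
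\end{equation}
\end{lemma}

\begin{proof}
We go backward in $h$. Suppose that $V=\wt V_{h+1}$ is within $\sqrt{t/K}$ of $\mathcal V_{h+1}$, as is the case for $h=H$. The targets $r+V$, $V/H$ and $V^2/H^2$ are then within $\sqrt{t/K}$ of $\mathcal F_h$; for the last one, use $2(H-1)\le H^2$. We also note that if $\phi^\top\beta$ and $\phi^\top\theta$ change by $p$ and $q$, then the weight \eqref{eq:weight} and its reciprocal each change by at most $|p|+2H|q|$.

\textbf{Step 1: the weights.} Apply Lemma~\ref{lem:reg} to $\mathcal D'$ with $\omega=\omega^\circ=1$ and the targets $V^2/H^2$ and $V/H$. Here $M=\wt\Sigma_h\succeq\frac12\kappa KI$, and the estimates are $\wt\beta_h/H^2$ and $\wt\theta_h/H$. Thus
\[
|\phi^\top\wt\beta_h-P_hV^2|+2H|\phi^\top\wt\theta_h-P_hV|\lesssim H^2\sqrt{t/(\kappa K)}\le c_0^{-2}.
\]
So $1/\wt\omega_h$ and $\sigma_V^2$ differ by at most $1/2$. Both are at least $1$, hence
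\begin{equation}\label{eq:ratio}
\tfrac23\le\wt\omega_h\sigma_V^2\le\tfrac32.
\end{equation}
The lemma also gives $\|\wt\beta_h\|,\|\wt\theta_h\|\le2H^2/\sqrt\gamma\le K$. Rounding these vectors to $\mathbb G$ yields $\omega^\circ\in\Omega_h$ within $3H\sqrt d/K^2\le1/K$ of $\wt\omega_h$. Let $G=G_h(\omega^\circ)$.

\textbf{Step 2: the Bellman update.} Apply Lemma~\ref{lem:reg} to $\mathcal D$ with $\omega=\wt\omega_h$, $M=\wt\Lambda_h$ and $f=r+V$. This is allowed because $\wt\omega_h\Var(f|z)\le\wt\omega_h(\frac12+\sigma_V)^2\le5$ by \eqref{eq:ratio}. Since $b\ge c_0\sqrt t$, part (b) and Cauchy--Schwarz give the first inequality in \eqref{eq:pess}. Part (a) gives the second:
\[
b\|\phi\|_{\wt\Lambda_h^{-1}}\le b\sqrt{2/(\gamma K)}\le\sqrt2/(c_0H).
\]
For the third, use \eqref{eq:ratio} and then part (a), with $N=\lambda I$ and with $N=N_2$:
\[
\Lambda_h\preceq\tfrac32\Big(\sum_{\mathcal D}\wt\omega_h\phi\phi^\top+\lambda I\Big)\preceq\tfrac94G\preceq\tfrac92\wt\Lambda_h.
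\]

\textbf{Step 3: exchanging the matrix.} By part (a) and \eqref{eq:scale},
\[
b\,\Big|\|\phi\|_{\wt\Lambda_h^{-1}}-\|\phi\|_{G^{-1}}\Big|\le b\,\varepsilon\,\|\phi\|_{G^{-1}}\lesssim\frac{b\sqrt t}{\gamma K}\le\frac1{c_0}\sqrt{\frac tK}.
\]
Since $\|\wt w_h\|\le2/\sqrt\gamma\le K$, rounding $\wt w_h$ to $\mathbb G$ changes $\phi^\top\wt w_h$ by at most $\sqrt d/K^2$. These two replacements turn $\wt V_h$ into a member of $\mathcal V_h$. Clipping and maximizing do not increase distances, so $\wt V_h$ is within $\sqrt{t/K}$ of $\mathcal V_h$.
\end{proof}

\subsection{Put everything together}
Lemma~\ref{lem:pess} applies with probability at least $1-\delta$. Since $\T_h\wt V_{h+1}\in[0,H_h]$, the bounds \eqref{eq:pess} give
\[
0\le\zeta_h:=\T_h\wt V_{h+1}-\wh Q_h\le2b\|\phi\|_{\wt\Lambda_h^{-1}}+\frac DK\le\min\Big\{5b\|\phi\|_{\Lambda_h^{-1}}+\frac DK,\ \frac2H\Big\}.
\]
With the first term of the minimum, Lemma~\ref{lem:value} gives the first bound of the theorem. With the second, it gives $\wt V_h\le V_h^{\wh\pi}\le V_h^\star\le\wt V_h+2$. Standard deviation is $1$-Lipschitz in the supremum norm, so
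\[
\sigma_{\wt V_{h+1}}\le\sigma_{V_{h+1}^\star}+2\le3\sigma_{V_{h+1}^\star}.
\]
Therefore $\Lambda_h^\star\preceq9\Lambda_h$, which gives the second bound. \qed

\section{Assisting technical lemmas}\label{app:tools}

\begin{lemma}[Tail bounds at level $x>0$; {\citealp[Chapter~2]{blm}}]\label{lem:bern}
Let $X_i$ be independent, with $|X_i-\E X_i|\le B$ and $\sum_i\Var X_i\le v$. Bernstein's inequality states that
\[
\P\Big[\sum_i(X_i-\E X_i)>\sqrt{2vx}+Bx\Big]\le e^{-x}.
\]
If $X\sim\mathcal N(0,v)$, then $\P[X>\sqrt{2vx}]\le e^{-x}$.
\end{lemma}

\begin{lemma}[Nets; {\citealp[Sections~4.2 and~4.4]{ver}}]\label{lem:net}
There is a set $\mathcal U$ of at most $9^d$ unit vectors in $\R^d$ such that $\|y\|\le2\max_{u\in\mathcal U}|u^\top y|$ for every vector $y$, and $\|M\|\le2\max_{u\in\mathcal U}|u^\top Mu|$ for every symmetric matrix $M$.
\end{lemma}

\begin{lemma}[\citealp{bs}]\label{lem:dp}
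Adding $\mathcal N(0,vI)$ to a statistic with Euclidean sensitivity $\Delta$ is $\Delta^2/(2v)$-zCDP. These costs add under adaptive composition and do not increase under post-processing.
\end{lemma}

\begin{lemma}[Value difference; see \citealp{jyw}]\label{lem:value}
Let $\wh\pi$ be greedy for bounded functions $\wh Q_h$. Put $\wt V_h=\max_a\wh Q_h(\cdot,a)$, $\wt V_{H+1}=0$ and $\zeta_h=\T_h\wt V_{h+1}-\wh Q_h$. For every policy $\pi$,
\[
V_h^\pi(s)-\wt V_h(s)\le\E_\pi\Big[\sum_{j\ge h}\zeta_j(z_j)\,\Big|\,s_h=s\Big],
\]
with equality for $\pi=\wh\pi$. In particular, $v^\pi-v^{\wh\pi}\le\sum_h\big(\E_\pi\zeta_h(z_h)-\E_{\wh\pi}\zeta_h(z_h)\big)$.
\end{lemma}

\begin{proof}
We have $V_h^\pi-\wt V_h\le\E_{a\sim\pi_h}[Q_h^\pi-\wh Q_h]=\E_{a\sim\pi_h}[\zeta_h+P_h(V_{h+1}^\pi-\wt V_{h+1})]$, with equality for $\wh\pi$. Iterate over $h$.
\end{proof}

\end{document}
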